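\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\im}{\mathrm{i}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eFD}{\widehat{e}_{\mathrm{FD}}}
\newcommand{\eRK}{\widehat{e}_{\mathrm{RK}}}
\newcommand{\eF}{\widehat{e}_{\mathrm{f}}}
\newcommand{\eC}{\widehat{e}_{\mathrm{c}}}
\newcommand{\RF}{R_{\mathrm{f}}}
\newcommand{\RC}{R_{\mathrm{c}}}

\title{A short proof of a lower bound on the convergence factor of multigrid
reduction-in-time for method-of-lines discretizations of linear advection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
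Multigrid reduction-in-time (MGRIT) often converges slowly on advection problems
when its coarse-grid operator is a direct discretization of the equation.
De Sterck, Falgout, Krzysik and Schroder quantified this for periodic,
constant-wave-speed advection with an asymptotic lower bound on the two-level
convergence factor of local Fourier analysis. In their setting both grids share an
upwind stencil of odd order $p$ and use Runge--Kutta methods of order $p$.
We give a short, self-contained proof of their theorem. On a smooth characteristic
component, the fine, coarse and exact propagators are exponentials whose exponents
have the same form and differ, to leading order, in one coefficient. The bound is a
ratio of differences of these three coefficients. No truncation error estimate in
physical space is needed. Like the original, the proof requires the numerator and
denominator of the bound to be nonzero. It applies unchanged to even $p$, and it
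makes explicit how the remainder depends on the CFL number and coarsening factor.

\medskip
\noindent\textbf{Keywords} parallel-in-time $\cdot$ MGRIT $\cdot$ Parareal $\cdot$
advection equation $\cdot$ local Fourier analysis

\noindent\textbf{Mathematics Subject Classification} 65F10 $\cdot$ 65M22 $\cdot$
65M55 $\cdot$ 35L03
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Parallel-in-time methods such as Parareal \cite{Lions} and multigrid
reduction-in-time (MGRIT) \cite{Falgout} replace sequential time-stepping by an
iteration in which only a cheap coarse problem is solved sequentially. They work
well on many diffusive problems, but their difficulties with advection are long
established \cite{GanderVandewalle,Ruprecht}. De Sterck, Friedhoff, Krzysik and
MacLachlan \cite{LFA} traced part of the difficulty to smooth Fourier modes that are
constant along characteristics. Brandt \cite{Brandt} and Yavneh \cite{Yavneh} had
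studied such modes in spatial multigrid, where their coarse-grid correction is
governed by a comparison of fine and coarse truncation errors.

For method-of-lines schemes, De Sterck, Falgout, Krzysik and Schroder
\cite[Thm.~1]{MOL} turned this explanation into an explicit asymptotic lower bound
on the two-level convergence factor. Their proof, the only one we know of, starts in
physical space. It estimates the finite-difference error, and then the truncation
error of the full scheme by manipulating operator exponentials
\cite[Lems.~2 and 3, App.~A]{MOL}. This estimate is transferred to Fourier space by
a procedure from \cite{LFA}. Eigenvalue expansions for the fine, ideal and coarse
operators follow, and the three factors of the convergence estimate are then treated
separately.

The contribution of this paper is a proof that replaces this chain by one scalar
comparison. Let $z$ be an eigenvalue of the semi-discrete operator, multiplied by
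the fine time step, and let $m$ be the coarsening factor. Over one coarse step, the
fine scheme, the coarse scheme and the exact solution multiply a smooth mode by
factors that all have the form
\[
\exp\big(mz+m\,k\,z^{p+1}+\cdots\big).
\]
Only the coefficient $k$ changes, and to leading order the convergence factor of a
characteristic component is
$|k_{\rm fine}-k_{\rm coarse}|/|k_{\rm exact}-k_{\rm coarse}|$.
For the two numerical schemes, $k$ is read off from the definition of the
Runge--Kutta error constant. For the exact solution, it comes from one moment of the
stencil. This proves the theorem of \cite{MOL} under the two nonvanishing conditions
that its original proof uses tacitly; Remark~\ref{rem:exceptional} shows that they
cannot be dropped. The parity of $p$ plays no role, so the even-order analog
mentioned in a footnote of \cite{MOL} is included.

The theorem and the choice of test modes are due to \cite{MOL,LFA}, and our tools are
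classical. Taking the logarithm of an amplification factor is standard in dispersion
and modified-equation analysis \cite{WarmingHyett}, and Ruprecht \cite{Ruprecht} used
it to study Parareal. Friedhoff and Southworth \cite[Lem.~1]{FS} expanded the fine
and coarse propagators about the semi-discrete exponential to find the order of their
difference. A Fourier error analysis of advection schemes appears in
\cite{GanderLunet}. The step that shortens the proof is to expand the \emph{exact}
propagator in the same variable $z$ as the two numerical ones.

Section~\ref{sec:preliminaries} fixes the model problem and the MGRIT notation.
Section~\ref{sec:MOL} describes the discretizations and derives the two expansions we
need. The theorem is stated and proved in Section~\ref{sec:direct}, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Model problem}

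Let $\alpha>0$ be a constant, and let $u$ be a spatially periodic solution of
\begin{equation}\label{eq:ad}
\frac{\partial u}{\partial t}+\alpha\frac{\partial u}{\partial x}=0,
\qquad (x,t)\in(-1,1)\times(0,T].
\end{equation}
The mesh has $n_x$ points in space with spacing $h=2/n_x$, and time step $\delta t$.
The CFL number is $c=\alpha\,\delta t/h$. The Fourier modes on the spatial mesh are
$j\mapsto e^{\im j\omega}$, with \emph{mesh frequencies}
$\omega\in\pi h\mathbb{Z}\cap[-\pi,\pi)$.

\subsection{MGRIT}

A one-step discretization of \eqref{eq:ad} has the form
$\bm{u}_{n+1}=\Phi\bm{u}_n$. Two-level MGRIT keeps every $m$th time point, $m\ge2$,
as a coarse point, and steps between coarse points with an approximation $\Psi$ of
$\Phi^m$. An iteration consists of an F-relaxation, $\nu\ge0$ sweeps of
CF-relaxation, a coarse-grid correction with $\Psi$, and a final F-relaxation
\cite{Falgout,LFA}. The algorithm enters this paper only through the formula
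\eqref{eq:mode} below.

\section{Method-of-lines discretization}
\label{sec:MOL}

\subsection{Finite-difference spatial discretization}

Fix integers $\ell,r\ge0$ with $\ell+r=p\ge1$. Let $a_{-\ell},\dots,a_r$ be the
weights obtained by differentiating the interpolant on the nodes $-\ell,\dots,r$ at
the origin, so that
\begin{equation}\label{eq:exactness}
\sum_{j=-\ell}^{r}a_j\,P(j)=P'(0)
\qquad\text{for every polynomial $P$ of degree at most $p$.}
\end{equation}
We approximate $\partial/\partial x$ by $\mathcal{L}_p/h$, where
$(\mathcal{L}_p\bm{v})_i=\sum_j a_jv_{i+j}$. The upwind schemes of \cite{MOL} have
$\ell=r+1$ for odd $p$ and $\ell=r+2$ for even $p$. The symbol of $\mathcal{L}_p$ and
its error constant are
\[
\sigma=\sigma(\omega):=\sum_{j=-\ell}^{r}a_je^{\im j\omega},
\qquad
\eFD:=(-1)^r\frac{\ell!\,r!}{(p+1)!}.
\]
The next lemma is the usual error expansion, solved for the exact symbol $\im\omega$.

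\begin{lemma}[Finite-difference symbol]\label{lem:FD}
As $\omega\to0$, we have $\sigma=\im\omega\,(1+\Oh(\omega))$ and
\begin{equation}\label{eq:FD}
\im\omega=\sigma+\eFD\,\sigma^{p+1}\big(1+\Oh(\omega)\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:exactness}, the moment $\sum_j a_jj^n$ equals $1$ for $n=1$ and $0$ for
all other $0\le n\le p$. Let $W(x)=\prod_{j=-\ell}^{r}(x-j)$. The polynomial
$x^{p+1}-W(x)$ has degree at most $p$ and equals $x^{p+1}$ at the nodes, so
\eqref{eq:exactness} also gives
\[
\sum_j a_jj^{p+1}=-W'(0)=-(-1)^r\,\ell!\,r!=-(p+1)!\,\eFD .
\]
Expanding the exponentials in $\sigma$ therefore yields
$\sigma=\im\omega-\eFD(\im\omega)^{p+1}(1+\Oh(\omega))$. This proves the first claim,
which in turn lets us replace $(\im\omega)^{p+1}$ by
$\sigma^{p+1}(1+\Oh(\omega))$.
\end{proof}

\subsection{Runge--Kutta temporal discretization}

The stability function $R$ of a Runge--Kutta method of order $p$ is a real rational
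function. As in \cite{MOL}, its error constant $\eRK$ is defined by
\begin{equation}\label{eq:RKdef}
R(w)=e^w+\eRK\,w^{p+1}+\Oh(w^{p+2}),\qquad \eRK\ne0 .
\end{equation}
Dividing by $e^w$ and taking the principal logarithm gives, for small complex $w$,
\begin{equation}\label{eq:RK}
\log R(w)=w+\eRK\,w^{p+1}\big(1+\Oh(w)\big).
\end{equation}
One step of the resulting method-of-lines scheme for \eqref{eq:ad} is the matrix
$R(-c\,\mathcal{L}_p)$, whose symbol is $R(-c\,\sigma)$.

\section{The lower bound for direct coarse-grid operators}
\label{sec:direct}

\subsection{Convergence framework}

Write $\lambda(\omega)$ and $\mu(\omega)$ for the symbols of $\Phi$ and $\Psi$.
Local Fourier analysis \cite{LFA} assigns to the space-time mode with frequencies
$\omega$ and $\theta\in\Theta^{\rm low}:=[-\pi/m,\pi/m)$ the convergence factor
\begin{equation}\label{eq:mode}
\rho\big(\widehat{\E}(\omega,\theta)\big)
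=|\lambda(\omega)|^{m\nu}\,
\frac{|\lambda^m(\omega)-\mu(\omega)|}{|1-e^{-\im m\theta}\mu(\omega)|}.
\end{equation}
The two-level convergence factor $\rho(\E)$ is the supremum of \eqref{eq:mode} over
the nonzero mesh frequencies $\omega$ and the $\theta\in\Theta^{\rm low}$ at which it
is defined. The theorem of \cite{MOL} is a statement about these two quantities, and
we take them as definitions. Stability of $\Phi$ and $\Psi$ is needed to interpret
them, but not for the proof. A mode with $\theta=-c\,\omega$ is a \emph{characteristic
component}, and it is \emph{asymptotically smooth} if $\omega=\Oh(h)$.

\subsection{Theoretical results}

From now on, the constants in $\Oh(\cdot)$ depend only on the stencil, the two
stability functions and $\nu$, unless stated otherwise. In particular they do not
depend on $h$, $\delta t$, $c$ or $m$.

\begin{theorem}[{cf.\ \cite[Thm.~1]{MOL}}]\label{thm:main}
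Let $\Phi=\RF(-c\,\mathcal{L}_p)$ and $\Psi=\RC(-mc\,\mathcal{L}_p)$, where $\RF$ and
$\RC$ satisfy \eqref{eq:RKdef} with error constants $\eF$ and $\eC$. Put
\[
N:=\eF-m^p\,\eC,\qquad D:=\eFD-(-mc)^p\,\eC .
\]
Assume $D\ne0$, and define $\check{\rho}_p(c):=c^p\,|N/D|$, which does not depend on
$\nu$.
\begin{enumerate}
\item[(a)] Assume also $N\ne0$, and set
\[
\epsilon:=(1+mc)\,|\omega|,\qquad
\kappa:=\frac{|\eF|+m^p|\eC|}{|N|}+\frac{|\eFD|+(mc)^p|\eC|}{|D|}.
\]
There is an $\epsilon_0>0$, depending only on the stencil, $\RF$, $\RC$ and $\nu$,
such that every nonzero mesh frequency with $\kappa\epsilon\le\epsilon_0$ satisfies
\begin{equation}\label{eq:bound}
\rho(\E)\ \ge\ \rho\big(\widehat{\E}(\omega,-c\,\omega)\big)
=\check{\rho}_p(c)\,\big(1+\Oh(\kappa\epsilon)\big).
\end{equation}
\item[(b)] In terms of the coarse-grid CFL number $mc$,
\begin{equation}\label{eq:regimes}
\check{\rho}_p(c)=
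\begin{cases}
\Big|1-\dfrac{1}{m^p}\dfrac{\eF}{\eC}\Big|+\Oh\big((mc)^{-p}\big), & mc\gg1,\\[2ex]
\Oh\big((mc)^p\big), & mc\ll1 .
\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\theta=-c\,\omega$ and $z=-c\,\sigma(\omega)$, so that $\lambda=\RF(z)$ and
$\mu=\RC(mz)$. Since $\kappa\ge1$, we have $\epsilon\le\epsilon_0$, which we take to
be small. Then $m|\theta|\le\epsilon<\pi$, so $\theta\in\Theta^{\rm low}$, and this
gives the inequality in \eqref{eq:bound}. Lemma~\ref{lem:FD} shows that $z\ne0$ and
$mz=\Oh(\epsilon)$.

Write $\lambda^m=e^A$, $\mu=e^B$ and $e^{\im m\theta}=e^C$, where
\begin{equation}\label{eq:ABC}
\begin{alignedat}{2}
A&:=m\log\RF(z)&&=mz+mz^{p+1}\;\eF\,\big(1+\Oh(\epsilon)\big),\\
B&:=\log\RC(mz)&&=mz+mz^{p+1}\;m^p\,\eC\,\big(1+\Oh(\epsilon)\big),\\
C&:=\im m\theta&&=mz+mz^{p+1}\;(-c)^{-p}\,\eFD\,\big(1+\Oh(\epsilon)\big).
\end{alignedat}
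\end{equation}
The first two lines are \eqref{eq:RK}, and the third is \eqref{eq:FD} multiplied by
$-mc$. Subtracting, and using the definition of $\kappa$,
\begin{equation}\label{eq:diff}
A-B=mz^{p+1}N\,\big(1+\Oh(\kappa\epsilon)\big),\qquad
C-B=mz^{p+1}(-c)^{-p}D\,\big(1+\Oh(\kappa\epsilon)\big).
\end{equation}
All three exponents are $\Oh(\epsilon)$, because $\log R(w)=\Oh(w)$ and
$|C|\le\epsilon$. For such exponents,
$e^X-e^Y=(X-Y)\int_0^1e^{Y+t(X-Y)}\,dt=(X-Y)(1+\Oh(\epsilon))$. As $|e^C|=1$,
formula \eqref{eq:mode} becomes
\begin{equation}\label{eq:ratio}
\rho\big(\widehat{\E}(\omega,\theta)\big)
=|e^{\nu A}|\,\frac{|e^A-e^B|}{|e^C-e^B|}
=\frac{|A-B|}{|C-B|}\,\big(1+\Oh(\epsilon)\big).
\end{equation}
By \eqref{eq:diff}, this equals $c^p|N/D|\,(1+\Oh(\kappa\epsilon))$.

(b) Put $b=|1-m^{-p}\,\eF/\eC|\le1+|\eF/\eC|$ and $q=-(-mc)^p\,\eC/\eFD$. Then
\begin{equation}\label{eq:bq}
\check{\rho}_p(c)=b\,\Big|\frac{q}{1+q}\Big| ,
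\end{equation}
which is within $2b/|q|$ of $b$ when $|q|\ge2$, and is at most $2b|q|$ when
$|q|\le\frac12$.
\end{proof}

To recover the statement in \cite{MOL}, take $p$ odd, so that
\[
\check{\rho}_p(c)=c^p\left|\frac{\eF-m^p\,\eC}{\eFD+(mc)^p\,\eC}\right| ,
\]
and take $|\omega|$ at most a fixed multiple of $h$. Then $\epsilon$ is at most the
same multiple of $h+\alpha m\,\delta t$. The relative remainder in \cite{MOL} is
\[
\Oh\big(h,\ \delta t,\ \delta t\,(\delta t/h)^p,\ \delta t\,(\delta t/h)^{p+1}\big),
\]
with unspecified constants that absorb $m$, $\nu$, $1/N$ and $1/D$. With that
convention, \eqref{eq:bound} has relative remainder $\Oh(h,\delta t)$, which implies
theirs. This holds uniformly for $c\in(0,\infty)$ outside any neighborhood of the
positive zero of $D$, if there is one, because $\kappa$ is bounded there.

\begin{remark}[Independence of $\nu$]
Relaxation enters the proof only through the factor $|e^{\nu A}|$ in
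\eqref{eq:ratio}. If the supremum defining $\rho(\E)$ is taken over all
$\omega\in[-\pi,\pi)\setminus\{0\}$ instead of the mesh frequencies, the same proof
applies and we may let $\omega\to0$. This gives $\rho(\E)\ge\check{\rho}_p(c)$ for
every $\nu$, with no remainder.
\end{remark}

\begin{remark}[The conditions $D\ne0$ and $N\ne0$]\label{rem:exceptional}
Neither condition is stated in \cite{MOL}, although the proof there divides by both
quantities. If $D=0$, then $\check{\rho}_p(c)$ is undefined. If $N=0\ne D$, then
$\check{\rho}_p(c)=0$ and the lower bound is trivial. In that case \eqref{eq:ABC} and
\eqref{eq:ratio} give $\rho(\widehat{\E}(\omega,-c\,\omega))=\Oh(\epsilon)$ for fixed
$m$ and $c$, but the equality in \eqref{eq:bound} cannot hold in general with a finite
relative remainder. For example, take the first-order upwind stencil, $m=2$, and
\[
\RF(w)=\frac{1}{1-w},\qquad \RC(w)=\frac{1+w/4}{1-3w/4}.
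\]
Here $\eF=\frac12$ and $\eC=\frac14$, so $N=0$ and $D=(1+c)/2$. Nevertheless
$\lambda^2-\mu=-z^3/\big((1-z)^2(2-3z)\big)$ is nonzero. The case $N=0$ does not occur
for the methods in \cite[Tab.~1]{MOL}, since any two of them with the same order
satisfy $\eF/\eC<2^p$.
\end{remark}

For rediscretization with an A-stable method and an odd-order upwind stencil, both
conditions hold automatically and the bound is uniform in $c$ and $m$.

\begin{corollary}[A-stable rediscretization]\label{cor:Astable}
Let $p$ be odd and $\ell=r+1$, and suppose that $\RF=\RC$ is A-stable and satisfies
\eqref{eq:RKdef}. Then $q=(mc)^p\,\eC/\eFD$ is positive, and for all $c>0$ and
$m\ge2$ with $h+\alpha m\,\delta t$ sufficiently small,
\[
\rho(\E)\ \ge\ \big(1-m^{-p}\big)\,\frac{q}{1+q}\,
\big(1+\Oh(h+\alpha m\,\delta t)\big).
\]
The smallness threshold is independent of $c$ and $m$.
\end{corollary}

\begin{proof}
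For small real $y$, A-stability and \eqref{eq:RK} give
\[
0\ge\log|\RC(\im y)|=(-1)^{(p+1)/2}\,\eC\,y^{p+1}+\Oh(y^{p+2}).
\]
Hence $\eC$ has sign $(-1)^{(p-1)/2}=(-1)^r$, which is the sign of $\eFD$. Thus $q>0$
and $D\ne0$. Also $N=(1-m^p)\,\eC\ne0$, so $\kappa=\frac{m^p+1}{m^p-1}+1\le4$. Now
apply \eqref{eq:bound} and \eqref{eq:bq} with $\omega=\pi h$, for which
$\epsilon=\pi(h+\alpha m\,\delta t)$.
\end{proof}

\section{Conclusions and future outlook}
\label{sec:conclusion}

We have derived the lower bound of \cite{MOL} from the three lines of
\eqref{eq:ABC}, using only the polynomial exactness of the stencil and the definition
of the Runge--Kutta error constant. Those lines also explain the two regimes in
\eqref{eq:regimes}. For small $mc$, the coefficient $(-c)^{-p}\,\eFD$ dominates, so
the coarse propagator is much closer to the fine one than to the exact one. For large
$mc$, that coefficient is negligible beside $m^p\,\eC$. The coarse propagator is then
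about as far from the fine one as from the exact one, and the bound approaches one as
$m$ grows.

The argument is confined to the two-level Fourier convergence factor for constant wave
speed, and it says nothing about modes that are not smooth. It would be useful to know
whether a similarly short comparison can give upper bounds for the corrected
coarse-grid operators of \cite{MOL}, where those modes matter.

\end{document}
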